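# Rating through Voting Converges Linearly for All but Finitely Many Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how fast the iterative voting algorithm of Allahbakhsh and Ignjatovic converges. That algorithm weights each vote by the $\alpha$-th power of the voter's trustworthiness. Its authors proved termination, without a rate, for a version with a line search. We show that on every collection of votes, and for all but finitely many $\alpha$, the unmodified algorithm reaches precision $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. Nothing is assumed about the votes, and the number of exceptional exponents is bounded in terms of the size of the input. Exceptions cannot be avoided. For every rational $\alpha>1$, including the value $\alpha=2$ used in practice, there are inputs which need $\Theta(\varepsilon^{-c})$ iterations with $c<1$ arbitrarily close to $1$, and this is the worst possible. For $\alpha=1$ the worst case is $\Theta(\varepsilon^{-2/3})$, and for $\alpha<1$ convergence is always linear. The main step uses a transcendence theorem for real powers to rule out degenerate fixed points.

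## 1. Introduction

Online rating systems must combine the opinions of many people, some of whom are careless or act in collusion. *Rating-through-Voting*, due to Allahbakhsh and Ignjatovic [1], treats the rating of each product as an election among the available rating levels. It alternates between scoring the levels by the voters who chose them and scoring the voters by the levels they chose. An exponent $\alpha\ge1$ controls how strongly trusted voters are favored. Values between $1.5$ and $3$ are recommended in [1].

The main theorem of [1] says that this iteration, supplemented by a line search, eventually meets its stopping test. It gives no bound on the number of iterations. General results of optimization theory allow one to remove the line search and obtain convergence at a sublinear rate. The known routes to a linear rate require a contraction, a nondegenerate limit, or generic real data. None of these is available here. There can be many fixed points, some can be degenerate, and the data form a zero-one matrix.

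In this paper we show that a generic choice of the single number $\alpha$ is enough. For any given votes, only finitely many exponents $\alpha>1$ admit a degenerate fixed point, and all the others give linear convergence. We also find the worst case power of $1/\varepsilon$ for every rational exponent.

| Exponent | Iterations on any given input | Sharpness |
|---|---|---|
| all but finitely many $\alpha>1$ | $O(\log(1/\varepsilon))$ | exceptions occur |
| every $\alpha>1$ | $O(\varepsilon^{-c})$ for some $c<1$ | for rational $\alpha$, no $c<1$ serves all inputs |
| $\alpha=1$ | $O(\varepsilon^{-2/3})$ | attained |
| $0<\alpha<1$ | $O(\log(1/\varepsilon))$, with explicit constants | fails at $\alpha=1$ |

Section 2 gives definitions, an overview and the results we quote. Section 3 states the main theorem and proves the upper bounds. Section 4 constructs the slow inputs. We discuss earlier work in Section 5 and conclude in Section 6.

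## 2. Preliminaries

### 2.1 Definitions

A **profile** consists of voters, lists of items, and votes, with each voter choosing at most one item on each list. We discard voters who cast no vote, items which receive none, and empty lists. This does not affect the remaining ranks.

A **subprofile** is obtained by keeping a nonempty subset of the voters, with all their votes, and discarding as above.

A sequence **converges linearly** if its distance from its limit after $p$ steps is $O(\vartheta^p)$ for some $\vartheta<1$.

A real number is **exponentially algebraic** if it is a coordinate of a real solution, with nonzero Jacobian determinant, of $k$ equations given by elements of $\mathbb Z[x_1,\dots,x_k,e^{x_1},\dots,e^{x_k}]$, for some $k$. Otherwise it is **exponentially transcendental**. Such solutions are isolated, so only countably many numbers are exponentially algebraic. They include all real algebraic numbers.

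### 2.2 Method Overview

Each iteration is algebraic except for one operation, which raises the trustworthiness vector $t$ to the power $\alpha$. At a positive fixed point the Jacobian has the form $\alpha B$, where the entries of $B$ are algebraic over the field generated by the weights $t^\alpha$. If the fixed point is degenerate, then $1/\alpha$ is an eigenvalue of $B$, so $\alpha$ is algebraic over that field. We show that this forces $\alpha$ to be exponentially algebraic. The exceptional exponents therefore form a countable set. This set also has finitely many connected components, so it is finite.

For the lower bounds we use two groups of voters. We choose the elections so that the resulting map of one variable agrees with the identity to any prescribed order.

### 2.3 Results Used

Besides the Perron–Frobenius theorem and basic properties of positive stable laws, we use four results.

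**Fact A** (Bays, Kirby and Wilkie [3, Theorem 1.1]). Let $\alpha$ be exponentially transcendental. Let $t_1,\dots,t_d>0$ be multiplicatively independent, meaning that their logarithms are linearly independent over $\mathbb Q$. Then $\mathbb Q(\alpha,t_1,\dots,t_d,t_1^\alpha,\dots,t_d^\alpha)$ has transcendence degree at least $d$ over $\mathbb Q(\alpha)$.

**Fact B** (Khovanskii [13]; see also [8]). Let $f_1,\dots,f_q$ be analytic on $\mathbb R^k$. Suppose every first partial derivative of $f_j$ is a polynomial of degree at most $2$ in the coordinates and $f_1,\dots,f_j$. Then the common zero set of finitely many polynomials of degree at most $3$ in the coordinates and $f_1,\dots,f_q$ has at most $2^{O((k+q)^2)}$ connected components.

**Fact C** (Łojasiewicz [14]). Let $\sigma$ be a critical point of an analytic function $f$ on an analytic submanifold of Euclidean space. For some $\gamma\in(1,2]$ and $C>0$ we have $|f-f(\sigma)|\le C\|\operatorname{grad}f\|^\gamma$ near $\sigma$.

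**Fact D** (Hoffman [10]). For a feasible finite system of linear equations and weak inequalities, the distance of any point from the solution set is at most a constant times its largest violation of a constraint. The constant depends only on the system.

## 3. Convergence of Rating-through-Voting

### 3.1 Basic Concepts and Notation

**Setup:** The profile has $N$ voters, $L$ lists and $M$ items in total. Its size is $n=N+M$. We write $r\to li$ if voter $r$ chose item $i$ on list $l$. The $M\times N$ matrix $A$ has entry $1$ in position $(li,r)$ if $r\to li$, and $0$ otherwise.

For $x\in\mathbb R^M$, the block belonging to list $l$ is $x_l$. Norms are Euclidean, $x\cdot y$ is the inner product, and other operations on vectors act coordinatewise. Rank vectors lie in
$$\mathcal C=\{\rho\in\mathbb R^M_{\ge0}:\ \|\rho_l\|=1\text{ for all }l\}.$$
The strictly positive vectors in $\mathcal C$ form an analytic manifold $\mathcal C_+$.

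**Problem:** Given the profile and $\alpha>0$, bound the number of iterations as $\varepsilon\to0$. Implied constants may depend on the profile and on $\alpha$, except in $2^{O(n^2)}$, where the constant is absolute. Arithmetic is exact.

### 3.2 Vote Aggregation Algorithm

Ranks $\rho$ determine the trustworthiness vector $T(\rho)$, and voter weights $w$ determine the ranks $R(w)$:
$$T(\rho)=A^{\mathsf T}\rho,\qquad R(w)_l=\frac{(Aw)_l}{\|(Aw)_l\|},\qquad G(\rho)=R\big(T(\rho)^\alpha\big).$$

> **Algorithm 1** (from [1])
>
> **Initialization:** $\rho^{(0)}=R(\mathbf 1)$.
>
> **Repeat:** $\rho^{(p+1)}=G(\rho^{(p)})$,
>
> **until:** $\|\rho^{(p+1)}-\rho^{(p)}\|<\varepsilon$.

We consider the whole infinite sequence of iterates, which lies in $\mathcal C_+$. Put $s(\rho)=\|G(\rho)-\rho\|$ and $s_p=s(\rho^{(p)})$. The stopping time is $\tau(\varepsilon)=\min\{p:s_p<\varepsilon\}$.

**Theorem 1.** *For every profile and every $\alpha>0$, the iterates converge to a fixed point $\sigma$ of $G$. Moreover:*

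**(a)** *Each profile has a set $E\subset(1,\infty)$ of at most $2^{O(n^2)}$ numbers, all exponentially algebraic, with the following property. If $\alpha>1$ and $\alpha\notin E$, then $G$ has finitely many fixed points in $\mathcal C$, the iterates converge linearly, and $\tau(\varepsilon)=O(\log(1/\varepsilon))$.*

**(b)** *For each profile and each $\alpha>1$ there is $c<1$ with $\tau(\varepsilon)=O(\varepsilon^{-c})$. For each rational $\alpha>1$ and each integer $m\ge1$, some profile with two items per list has*
$$\|\rho^{(p)}-\sigma\|=\Theta(p^{-1/m}),\qquad \tau(\varepsilon)=\Theta(\varepsilon^{-m/(m+1)}).$$

**(c)** *If $\alpha=1$, then $\tau(\varepsilon)=O(\varepsilon^{-2/3})$. A profile with three voters attains this order.*

**(d)** *If $\alpha<1$, then $\|\rho^{(p)}-\sigma\|^2\le2n^5\alpha^p$ for all $p\ge0$.*

In particular, every $\alpha>0$ outside one countable set gives linear convergence on all profiles at once.

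### 3.3 Convergence Proof for $\alpha>1$

We begin with facts valid for all $\alpha>0$. Up to a constant factor, the objective used in [1] is
$$F(\rho)=\frac1{\alpha+1}\sum_rT_r(\rho)^{\alpha+1}.$$
It is convex on the nonnegative orthant, with gradient $g(\rho)=A\,T(\rho)^\alpha$. Put $\lambda_l(\rho)=\|g(\rho)_l\|$, so that $g(\rho)_l=\lambda_l(\rho)G(\rho)_l$.

For $\rho\in\mathcal C$, every list has an item of rank at least $M^{-1/2}$, and a voter for that item has at least this trustworthiness. Hence $\lambda_l\ge M^{-\alpha/2}$, and $G$ is continuous on all of $\mathcal C$. With $h=G(\rho)-\rho$ and $\kappa=M^{-\alpha/2}/2$, convexity gives
$$F(G(\rho))-F(\rho)\ \ge\ g\cdot h\ =\ \tfrac12\sum_l\lambda_l\|h_l\|^2\ \ge\ \kappa\,s(\rho)^2. \tag{1}$$
The equality appears in [1], and the use of convexity is that of [12]. If $h\neq 0$, convexity also makes the derivative of $F$ positive along the entire step, so the line search of [1] is never activated.

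By (1), $s_p\to0$, and so every accumulation point of the iterates is fixed. For $1<\gamma\le2$, say that a fixed point $\sigma$ has property $P(\gamma)$ if
$$|F(\rho)-F(\sigma)|=O(s(\rho)^\gamma)\qquad\text{for }\rho\in\mathcal C\text{ near }\sigma.$$
The following lemma is a form of a standard argument [2].

**Lemma 1.** *Suppose each accumulation point has $P(\gamma)$ for some $\gamma$. Then the iterates converge. If the limit has $P(\gamma)$ with $\gamma<2$, then $\tau(\varepsilon)=O(\varepsilon^{\gamma-2})$. If it has $P(2)$, then convergence is linear and $\tau(\varepsilon)=O(\log(1/\varepsilon))$.*

*Proof.* Let $\Delta_p=\lim_kF(\rho^{(k)})-F(\rho^{(p)})\ge0$. The accumulation points form a compact set on which $F$ equals this limit. Cover that set by finitely many of the given neighborhoods, and take the least of their exponents $\gamma$. Then $\Delta_p\le Cs_p^\gamma$ for all large $p$.

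Consider those large $p$ for which $\eta\le s_p<2\eta$. At the first of them $\Delta_p\le C(2\eta)^\gamma$, and at each of them $\Delta_p$ drops by at least $\kappa\eta^2$. So there are $O(\eta^{\gamma-2})$ such indices. Summing over $\eta=2^{-j}$ gives $\sum_ps_p<\infty$, because $\gamma>1$. Thus the iterates converge.

We may now use any exponent $\gamma$ valid at the limit. If $\gamma<2$, the same count shows that $O(\varepsilon^{\gamma-2})$ steps have $s_p\ge\varepsilon$. If $\gamma=2$, then $\Delta_p\le(C/\kappa)(\Delta_p-\Delta_{p+1})$ for large $p$. Hence $\Delta_p$ and $s_p\le\sqrt{\Delta_p/\kappa}$ decay geometrically. ∎

The map $G$ is analytic on $\mathbb R^M_{>0}$. Call a fixed point $\sigma\in\mathcal C_+$ **nondegenerate** if $I-DG(\sigma)$ is invertible.

**Lemma 2.** *Every fixed point $\sigma\in\mathcal C_+$ has $P(\gamma)$ for some $\gamma$. If it is nondegenerate, it is isolated and has $P(2)$.*

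*Proof.* The gradient of $F$ on $\mathcal C_+$ has blocks
$$(I-\rho_l\rho_l^{\mathsf T})g_l=\lambda_l(I-\rho_l\rho_l^{\mathsf T})h_l.$$
Its norm is therefore $O(s(\rho))$. So $\sigma$ is critical, and Fact C gives the first claim. Criticality also gives $|F(\rho)-F(\sigma)|=O(\|\rho-\sigma\|^2)$. If $\sigma$ is nondegenerate, then $\|\rho-\sigma\|=O(s(\rho))$ near $\sigma$, which gives the second claim. ∎

Ranks can tend to zero, so we must also treat fixed points on the boundary. Given any fixed point $\sigma$, let
$$J=\{li:\sigma_{li}>0\},\qquad U=\{r:T_r(\sigma)>0\}.$$
A voter for an item in $J$ belongs to $U$. An item chosen by a voter in $U$ has $G(\sigma)_{li}>0$, so it belongs to $J$. Thus
$$r\to li\quad\text{implies}\quad(r\in U\iff li\in J). \tag{2}$$
The subprofile with voters $U$ therefore has item set $J$ and retains every list. On the face of $\mathcal C$ supported on $J$, its maps $F$ and $G$ agree with the original ones. In particular, $\sigma_J$ is a positive fixed point of this subprofile.

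**Lemma 3.** *Let $\alpha>1$. If $\sigma_J$ has $P(\gamma)$ in the subprofile, then $\sigma$ has $P(\gamma)$. If $\sigma_J$ is an isolated fixed point, so is $\sigma$.*

*Proof.* For $\rho\in\mathcal C$ near $\sigma$, let $b=\|\rho_{J^c}\|$. Obtain $\hat\rho$ by setting the coordinates outside $J$ to zero and normalizing each list. Then $\rho_J-\hat\rho_J=O(b^2)$.

By (2), $g(\rho)_J$ is a smooth function of $\rho_J$ alone near $\sigma_J$, while $g(\rho)_{J^c}=O(b^\alpha)$. The voters outside $U$ contribute $O(b^{\alpha+1})$ to $F$. Since $\alpha>1$, it follows that
$$G(\rho)_{J^c}=O(b^\alpha),\qquad G(\rho)_J=G(\hat\rho)_J+O(b^2),\qquad F(\rho)=F(\hat\rho)+O(b^2).$$
The first estimate gives $s(\rho)\ge b/2$ near $\sigma$. Hence all nearby fixed points lie on the face, which proves the claim about isolation.

The second estimate gives $s(\hat\rho)\le s(\rho)+O(b^2)=O(s(\rho))$. The third then gives
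$$|F(\rho)-F(\sigma)|=O\big(s(\hat\rho)^\gamma+b^2\big)=O(s(\rho)^\gamma).\qquad∎$$

Lemmas 1–3 prove convergence for all $\alpha>1$, together with the upper bound in (b). We now come to the main step.

**Lemma 4.** *Let $\alpha>0$ be exponentially transcendental, and let $\sigma\in\mathcal C_+$ be fixed. Put $t=T(\sigma)$ and $w=t^\alpha$. Number the voters so that $t_1,\dots,t_d$ is a maximal multiplicatively independent subfamily of $t$, where $d=0$ is allowed. Then $\alpha,w_1,\dots,w_d$ are algebraically independent over $\mathbb Q$, and $\sigma$ is nondegenerate.*

*Proof.* By maximality there are rational numbers $q_{rk}$ such that
$$t_r=\prod_{k\le d}t_k^{q_{rk}},\qquad\text{and hence}\qquad w_r=\prod_{k\le d}w_k^{q_{rk}}. \tag{3}$$
Let $\mathbb K$ be the field of real numbers algebraic over $\mathbb Q(w_1,\dots,w_d)$. By (3), it contains every $w_r$. The fixed point equation says that $\sigma=R(w)$ and $t=A^{\mathsf T}R(w)$. Since $R$ involves only field operations and square roots, $\mathbb K$ also contains every $t_r$.

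Adjoining $t_1,\dots,t_d$ to $\mathbb Q(\alpha,w_1,\dots,w_d)$ therefore leaves the transcendence degree unchanged. By Fact A, $w_1,\dots,w_d$ are algebraically independent over $\mathbb Q(\alpha)$. As $\alpha$ is transcendental, the first claim follows. In particular, $\alpha$ is transcendental over $\mathbb K$.

The chain rule gives
$$DG(\sigma)=\alpha B,\qquad B=DR(w)\operatorname{diag}(w_r/t_r)\,A^{\mathsf T}.$$
All entries of $B$ lie in $\mathbb K$. The polynomial $\det(I-XB)\in\mathbb K[X]$ has constant term $1$, so it is nonzero and cannot vanish at $X=\alpha$. ∎

Define $E$ to be the set of all $\alpha>1$ for which some subprofile has a degenerate positive fixed point. By Lemma 4, every member of $E$ is exponentially algebraic.

**Lemma 5.** $|E|\le2^{O(n^2)}$.

*Proof.* There are fewer than $2^N$ subprofiles, so it suffices to treat one of them. Consider the following system in the unknowns $\alpha,\beta\in\mathbb R$, $\ x,\xi\in\mathbb R^N$, $\ \rho,v,y\in\mathbb R^M$ and $\mu\in\mathbb R^L$, with $l$ ranging over all lists:
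$$(\alpha-1)\beta^2=1,\qquad e^x=A^{\mathsf T}\rho,\qquad \mu_l^2\rho_l=(Ae^{\alpha x})_l,\qquad\|\rho_l\|^2=1,$$
$$e^x\xi=A^{\mathsf T}v,\qquad y=\alpha A(e^{\alpha x}\xi),\qquad \mu_l^2v_l=y_l-(\rho_l\cdot y_l)\rho_l,\qquad\|v\|^2=1.$$
The first line says that $\alpha>1$ and that $\rho$ is a positive fixed point, with $T(\rho)=e^x$ and $\lambda_l=\mu_l^2$. The second says that $v$ is a unit vector with $DG(\rho)v=v$. The projection of the solution set to the $\alpha$-axis is thus the part of $E$ contributed by this subprofile.

This projection is countable. Each connected component of the solution set therefore projects to a single point. There are $O(n)$ unknowns, and the equations have degree at most $3$ in the unknowns and the $2N$ functions $e^{x_r},e^{\alpha x_r}$. These functions satisfy the hypothesis of Fact B, so there are at most $2^{O(n^2)}$ components. ∎

If $\alpha>1$ and $\alpha\notin E$, then Lemmas 2 and 3 show that every fixed point in $\mathcal C$ is isolated and has $P(2)$. The set of fixed points is compact, so it is finite. Lemma 1 now completes the proof of (a).

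### 3.4 Convergence Proof for $\alpha\le1$

Let $\sigma$ maximize $F$ on $\mathcal C$. By (1), it is a fixed point. Mark quantities evaluated at $\sigma$ with a star, and put
$$Z=(\alpha+1)F(\sigma)=\sigma\cdot g^*=\sum_l\lambda_l^*.$$
Draw a random vote $r\to li$ with probability $(T_r^*)^\alpha\sigma_{li}/Z$. Then item $li$ has probability $\lambda_l^*\sigma_{li}^2/Z$, and list $l$ has probability $\lambda_l^*/Z$. For $\rho\in\mathcal C_+$ define
$$\mathcal D(\rho)=\mathbb E\log(\sigma_{li}/\rho_{li}).$$

**Lemma 6.** *For every $\rho\in\mathcal C_+$,*
$$\mathcal D(G(\rho))\le\alpha\,\mathcal D(\rho)-\log\frac{F(\sigma)}{F(G(\rho))}.$$

*Proof.* Conditioning on the voter and on the item, respectively, gives
$$\mathbb E\Big[\frac{\rho_{li}}{\sigma_{li}}\,\Big|\,r\Big]\le\frac{T_r}{T_r^*},\qquad \mathbb E\Big[\Big(\frac{T_r}{T_r^*}\Big)^{\alpha}\,\Big|\,li\Big]\le\frac{g_{li}}{g_{li}^*}.$$
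Applying Jensen's inequality to each, we obtain
$$\mathbb E\log(g_{li}^*/g_{li})\le\alpha\,\mathbb E\log(T_r^*/T_r)\le\alpha\,\mathcal D(\rho).$$
Since $G(\rho)_{li}=g_{li}/\lambda_l$ and $\sigma_{li}=g^*_{li}/\lambda^*_l$, a third application gives
$$\mathcal D(G(\rho))\le\alpha\,\mathcal D(\rho)+\mathbb E\log\frac{\lambda_l}{\lambda_l^*}\le\alpha\,\mathcal D(\rho)+\log\frac{\sum_l\lambda_l}{Z}.$$
Finally, Hölder's inequality and $F(\rho)\le F(G(\rho))$ give
$$\sum_l\lambda_l=T(G(\rho))\cdot T(\rho)^\alpha\le(\alpha+1)F(G(\rho)).\qquad∎$$

For $\alpha\le1$ we have $\lambda_l^*/Z\ge M^{-1/2}/(NL^2)\ge n^{-4}$. Using $-\log x\ge1-x$, we get
$$\mathcal D(\rho)\ge\sum_l\frac{\lambda_l^*}{Z}(1-\sigma_l\cdot\rho_l)\ge\frac{\|\rho-\sigma\|^2}{2n^4}. \tag{4}$$
Also $\rho^{(0)}_{li}\ge1/N$, so $\mathcal D(\rho^{(0)})\le\log N\le n$. For $\alpha<1$, Lemma 6 gives $\mathcal D(\rho^{(p)})\le n\alpha^p$. With (4), this proves (d).

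For $\alpha=1$, summing Lemma 6 gives $\sum_{p\ge1}\log\big(F(\sigma)/F(\rho^{(p)})\big)\le\log N$. Every accumulation point therefore maximizes $F$. Convergence and the upper bound in (c) follow from Lemma 1 and the next lemma.

**Lemma 7.** *For $\alpha=1$, every maximizer $\sigma$ has $P(4/3)$.*

*Proof.* Let $S=AA^{\mathsf T}$ and $Q=\Lambda-S$, where $\Lambda$ is diagonal with entry $\lambda_l^*$ at item $li$. Then $Q\sigma=0$, and
$$2(F(\sigma)-F(\rho))=\rho^{\mathsf T}Q\rho\qquad(\rho\in\mathcal C). \tag{5}$$

Split $Q$ into irreducible diagonal blocks, indexed by $c$. Its off-diagonal entries are nonpositive. By the Perron–Frobenius theorem, the least eigenvalue $\theta_c$ of each block is simple and has a positive unit eigenvector $v_c$, which we extend by zeros.

If $\sigma$ is nonzero on block $c$, then $Q\sigma=0$ forces $\theta_c=0$. Otherwise, for small $t>0$, normalizing each list of $\sigma+tv_c$ gives a point $\sigma+tv_c+O(t^2)$ of $\mathcal C$. At this point (5) equals $\theta_ct^2+O(t^3)$, so $\theta_c\ge0$. Thus $Q$ is positive semidefinite, and its kernel is spanned by the $v_c$ with $c\in\mathcal K=\{c:\theta_c=0\}$.

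By continuity it suffices to consider $\rho\in\mathcal C_+$ near $\sigma$. Put $\delta=\sqrt{F(\sigma)-F(\rho)}$, which we may assume is positive, and $t_c=\rho\cdot v_c$. By (5),
$$\rho=\sum_{c\in\mathcal K}t_cv_c+O(\delta). \tag{6}$$
Let $\mathcal K_0=\{c\in\mathcal K:t_c^2\le\delta\}$. If $\rho$ is close enough to $\sigma$, then $\sigma$ vanishes on every block in $\mathcal K_0$. The linear system
$$x\ge0,\qquad x_c=0\ \ (c\in\mathcal K_0),\qquad\sum_{c\in\mathcal K}x_c\|(v_c)_l\|^2=1\ \ (1\le l\le L)$$
is then feasible, since $x_c=(\sigma\cdot v_c)^2$ solves it. By (6), the vector $(t_c^2)$ violates it by $O(\delta)$. Fact D gives a solution with $x_c=t_c^2+O(\delta)$. The constant is uniform because there are finitely many possible sets $\mathcal K_0$.

Put $\sigma'=\sum_{c\in\mathcal K}\sqrt{x_c}\,v_c$. Then $\sigma'\in\mathcal C$, and $F(\sigma')=F(\sigma)$ by (5). For an item $j$ in a block of $\mathcal K\setminus\mathcal K_0$, (6) gives $\rho_j=\Omega(\sqrt\delta)$ and $\sigma_j'^2-\rho_j^2=O(\delta)$. For every other item, $\sigma'_j=0$ and $\rho_j=O(\sqrt\delta)$. In both cases
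$$(\sigma_j'^2-\rho_j^2)/\rho_j=O(\sqrt\delta).$$

Now $2\sigma'_j\sigma'_k\le\sigma_j'^2\rho_k/\rho_j+\sigma_k'^2\rho_j/\rho_k$, and $S$ is symmetric with nonnegative entries. Therefore
$$2\delta^2=\sigma'^{\mathsf T}S\sigma'-\rho^{\mathsf T}S\rho\le\sum_{l,i}(S\rho)_{li}\frac{\sigma_{li}'^2-\rho_{li}^2}{\rho_{li}}=\sum_{l,i}\lambda_lh_{li}\frac{\sigma_{li}'^2-\rho_{li}^2}{\rho_{li}}.$$
The last equality uses $(S\rho)_l=\lambda_l(\rho_l+h_l)$ and $\|\sigma'_l\|=\|\rho_l\|$. Hence $\delta^2=O(s(\rho)\sqrt\delta)$, which gives $\delta^2=O(s(\rho)^{4/3})$. ∎

### 3.5 Consequences for the Rating Procedure

A good exponent can be chosen before any votes are seen. There are $2^{O(n^2)}$ profiles of size at most $n$, so their exceptional sets together have $2^{O(n^2)}$ elements. Draw $\alpha\in[2,3)$ with $Cn^2+k$ random binary digits, where $C$ is a suitable absolute constant. With probability at least $1-2^{-k}$, convergence is linear on all these profiles.

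A rating system may report only the top item on each list. Convergence alone does not ensure that this report settles, since two items could tie in the limit. Lemma 4 also resolves this issue. Call a profile *connected* if the graph joining voters to their chosen items is connected.

**Theorem 2.** *Let the profile be connected and let $\alpha>0$ be exponentially transcendental. If two items on a list tie in the limit, then they tie at every iteration. In particular, they received equally many votes. Consequently, after finitely many iterations the ordering of every list, including ties, is permanently that of the limit.*

*Proof.* By (2) and connectedness, the limit $\sigma$ is positive. Use the notation of Lemma 4. For $y\in\mathbb R^d_{>0}$ define $\omega(y)_r=\prod_ky_k^{q_{rk}}$, and let $\mathcal H$ be the image of $\omega$. This set contains $\mathbf 1$ and is closed under taking $\alpha$-th powers. By (3), $w=\omega(y^*)$, where $y^*=(w_1,\dots,w_d)$.

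Suppose a function on $\mathbb R^d_{>0}$ is analytic, is semialgebraic over $\mathbb Q$, and vanishes at $y^*$. Its zero set is described by the signs of finitely many nonzero rational polynomials. By Lemma 4, none of these vanishes at $y^*$. The zero set therefore contains a neighborhood of $y^*$, and the function vanishes identically.

Put $\Phi=T\circ R\circ\omega$, so that $\Phi(y^*)=t$. Apply the preceding observation to the coordinates of $\Phi-\omega(\Phi_1,\dots,\Phi_d)$, which vanish at $y^*$ by (3). This gives $T(R(\mathcal H))\subseteq\mathcal H$. By induction, every iterate lies in $R(\mathcal H)$.

If $\sigma_{li}=\sigma_{lj}$, the same observation applies to $R(\omega(y))_{li}-R(\omega(y))_{lj}$. So the tie holds at every iterate. Strict inequalities in $\sigma$ hold for all large $p$ by convergence. ∎

## 4. Evaluation of the Worst Case

### 4.1 Evaluation Scenarios

We now prove the lower bounds in Theorem 1, using the initialization of Algorithm 1. Both rest on the following observation. Suppose $x_p$ decreases strictly to $0$ and
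$$x_{p+1}=x_p-cx_p^{m+1}+O(x_p^{m+2}),\qquad c>0.$$
Then $x_{p+1}^{-m}-x_p^{-m}\to mc$, so $x_p=\Theta(p^{-1/m})$. Suppose also that $\rho^{(p)}$ is an injective smooth function of $x_p$, with nonzero derivative at $0$. Then no step is zero, and
$$\|\rho^{(p)}-\sigma\|=\Theta(p^{-1/m}),\qquad s_p=\Theta(p^{-1-1/m}),\qquad\tau(\varepsilon)=\Theta(\varepsilon^{-m/(m+1)}). \tag{7}$$

**Scenario 1: $\alpha=1$.** On the first list, voter $1$ chooses item $1$, while voters $2$ and $3$ choose item $2$. On a second list only voter $1$ votes. The trustworthiness values are $1+\rho_{11},\rho_{12},\rho_{12}$. The ratio $x=\rho_{12}/\rho_{11}$ starts at $2$ and evolves by
$$x\mapsto\frac{2x}{1+\sqrt{1+x^2}}=x-\frac{x^3}{4}+O(x^5).$$
It decreases strictly to $0$. Thus (7) holds with $m=2$, which completes (c).

**Scenario 2: rational $\alpha>1$.** Write $\alpha=a/b$ with positive integers $a,b$, and fix $m\ge1$. Put
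$$k=m+2,\qquad q=1+\frac1\alpha\in(1,2),\qquad\varphi(z)=\Big(\frac{z^q+1}{2}\Big)^{1/q}.$$
Direct differentiation gives
$$\Big(\frac{\varphi'(z)}{\varphi(z)-z\varphi'(z)}\Big)^\alpha=z,\qquad\varphi'(1)=\varphi(1)-\varphi'(1)=\tfrac12. \tag{8}$$
We first approximate $\varphi$ by a function which can be realized by elections.

**Lemma 8.** *There are finitely many positive rationals $c_j,u_j,v_j$ with $u_j^2+v_j^2=1$, and a number $\delta>0$, such that as $z\to1$,*
$$H(z):=\sum_jc_j\sqrt{u_j^2z^2+v_j^2}=\varphi(z)-\delta(z-1)^k+O(|z-1|^{k+1}).$$

*Proof.* Let $X,Y$ be independent positive stable variables with Laplace transform $\exp(-t^{q/2})$. They have densities, and $\mathbb E\sqrt X<\infty$ because $1/2<q/2<1$. Comparing Laplace transforms shows that $z^2X+Y$ has the law of $(z^q+1)^{2/q}X$. Hence $\varphi(z)$ is a constant multiple of $\mathbb E\sqrt{z^2X+Y}$.

Put $y=z^2-1$ and $\xi=X/(X+Y)$, so that $z^2X+Y=(X+Y)(1+\xi y)$. We obtain a finite nonzero measure $\nu$ on $(0,1)$, without atoms, such that for $|y|<1$,
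$$\varphi(z)=\int\sqrt{1+\xi y}\,d\nu(\xi)=\sum_{i\ge0}\binom{1/2}{i}\nu_iy^i,\qquad\nu_i=\int\xi^i\,d\nu.$$
Since $q$ is rational, $\big(((1+y)^{q/2}+1)/2\big)^{1/q}$ has rational Taylor coefficients at $y=0$. No $\binom{1/2}{i}$ is zero, so all the moments $\nu_i$ are rational.

Let $\Xi$ be the set of values $u^2$ for positive rational points $(u,v)$ of the unit circle. It is dense in $[0,1]$. Let $\Gamma$ be the convex cone generated by the vectors $(1,\xi,\dots,\xi^k)$ with $\xi\in\Xi$.

The vector $(\nu_0,\dots,\nu_k)$ lies in the interior of $\Gamma$. Otherwise, separation would give a nonzero polynomial which is nonnegative on $\Xi$, hence on $[0,1]$, and has nonpositive integral against $\nu$. This is impossible because $\nu$ is nonzero and has no atoms.

We may therefore change $\nu_k$ by a small rational amount, of sign opposite to $\binom{1/2}{k}$, and remain in $\Gamma$. By Carathéodory's theorem, the new vector is a positive combination of linearly independent generators $(1,u_j^2,\dots,u_j^{2k})$. Its coefficients $c_j$ are rational, since all these vectors are rational.

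As $\sqrt{u_j^2z^2+v_j^2}=\sqrt{1+u_j^2y}$, the series of $H$ and $\varphi$ in $y$ agree below degree $k$, and that of $H$ has the smaller coefficient in degree $k$. Substituting $y=2(z-1)+(z-1)^2$ finishes the proof. ∎

By (8) and Lemma 8,
$$\psi(z):=\Big(\frac{H'(z)}{H(z)-zH'(z)}\Big)^\alpha=z-4\alpha k\delta\,(z-1)^{m+1}+O(|z-1|^{m+2}). \tag{9}$$
Choose a rational $\eta>1$ so close to $1$ that, with $z_0=\eta^a$, we have $1<\psi(z)<z$ on $(1,z_0]$. Both $z_0$ and $z_0^q=\eta^{a+b}$ are rational.

We now build the profile. Choose a positive integer $B$ such that all the numbers $a_j=Bz_0u_j$ and $b_j=Bv_j$ are integers. Take two groups of voters, of sizes $N_1\ge\max_ja_j$ and $N_2\ge\max_jb_j$, with $N_1/N_2=z_0^q$.

On a list of type $j$, some $a_j$ voters of the first group choose item $1$, and some $b_j$ voters of the second group choose item $2$. Include $Kc_j$ lists of type $j$, using every such pair of subsets equally often. This is possible for a sufficiently divisible positive integer $K$.

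Suppose all voters in the first group have weight $w_1$ and all in the second have weight $w_2$. Put $z=z_0w_1/w_2$. A list of type $j$ then has rank vector
$$\frac{(u_jz,\ v_j)}{\sqrt{u_j^2z^2+v_j^2}}. \tag{10}$$
Each voter of the first group votes on $Kc_ja_j/N_1$ lists of type $j$, and each voter of the second on $Kc_jb_j/N_2$ of them. Trustworthiness is therefore constant on each group, with values
$$T_1=\frac{KBz_0}{N_1}H'(z),\qquad T_2=\frac{KB}{N_2}\big(H(z)-zH'(z)\big).$$
The next value of $z$ is
$$z_0(T_1/T_2)^\alpha=z_0^{\,1+(1-q)\alpha}\,\psi(z)=\psi(z).$$

The algorithm starts with equal weights, that is, at $z=z_0$. Its values $z_p$ thus decrease strictly to $1$. By (9) and (10), conclusion (7) applies with $x_p=z_p-1$. This completes (b), and with it the proof of Theorem 1. ∎

### 4.2 Discussion

Scenario 2 shows that every rational $\alpha>1$ is exceptional for some profile. Each set $E$ is finite, but their union is countable and dense in $(1,\infty)$. The slow profiles are specially designed, so they do not conflict with the fast convergence observed in the experiments of [1].

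For $\alpha\ge1$ our bounds describe the dependence on $\varepsilon$, and their constants are not explicit. The constant in (a) cannot be uniform in $\alpha$. Each iterate depends continuously on $\alpha$, so the constant must grow as $\alpha$ approaches a value at which convergence is slow.

Theorem 1 also does not assert that the limit is a local maximum of $F$. This is claimed in [1], but it can fail. If two voters disagree on a single list, the iterates stay at $(1/\sqrt2,1/\sqrt2)$, which minimizes $F$ on $\mathcal C$ for every $\alpha>1$.

## 5. Related Work

The algorithm, its objective and the interpretation of fixed points as stationary points are due to Allahbakhsh and Ignjatovic [1], whose analysis drew on the iterative filtering of de Kerchove and Van Dooren [7]. Rezvani et al. [16] extended the method to richer rating data. Linear rates are known for other reputation schemes which are contractions, such as those of Saúde et al. [17]. Contraction also gives linear rates for classes of order-preserving multi-homogeneous maps [9]. A global contraction is impossible here for $\alpha>1$, since the example in Section 4.2 has three fixed points.

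Algorithm 1 is an instance of the generalized power method of Journée et al. [12], which is the source of the convexity argument in (1). Attouch and Bolte [2] derive rates from the Łojasiewicz inequality. Uschmajew [19] applies that inequality to tensor power iterations, and Solari [18] proves convergence of the iterates for generalized power methods in sparse PCA. The upper bound in Theorem 1(b) is what this approach gives once the boundary is handled, and we regard it as the baseline. Theorem 1(a) improves it to a logarithmic bound outside a finite set, and Scenario 2 shows that its power of $1/\varepsilon$ cannot be uniformly improved at any rational $\alpha>1$.

The closest result in spirit to Theorem 1(a) is that of Hu and Li [11], who prove linear convergence of the higher-order power method for generic tensors through nondegeneracy. Their genericity is in the entries of the input, and it says nothing about a prescribed zero-one matrix. In our theorem the input is arbitrary and only the exponent varies. The transcendence result which makes this possible is entirely due to Bays, Kirby and Wilkie [3]. Their work has recently been applied to unit distances in typical $\ell_p$ norms [20]. We know of no earlier application to convergence rates.

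The potential in Lemma 6 is a weighted relative entropy, in the manner of analyses of proportional response dynamics [4, 6]. The exponent in Lemma 7 corresponds to the Łojasiewicz exponent $3/4$ found by Ouyang et al. [15] for square parametrizations of regularized convex problems without strict complementarity. The representation of $\ell_q$ norms by stable laws, used in Lemma 8, is classical [5].

## 6. Conclusion

On any given profile, Rating-through-Voting converges linearly for all but finitely many exponents. The worst case power of $1/\varepsilon$ in its stopping time, taken over all profiles, is $0$ for $\alpha<1$ and $2/3$ for $\alpha=1$. For $\alpha>1$ it depends on the arithmetic of the exponent: its supremum is $1$ when $\alpha$ is rational and $0$ when $\alpha$ is exponentially transcendental.

Two questions remain open. One is the worst case at the countably many irrational, exponentially algebraic values $\alpha>1$, such as $\sqrt2$. The other is how the constant in the logarithmic bound depends on the size of the profile for a random exponent.
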